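# The Optimal Regret–Debt Tradeoff for Combinatorial Sleeping Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the fair sleeping bandit model of Li, Liu, and Ji, a player selects at most $m$ of $N$ intermittently available arms per round and owes each arm a fixed fraction of the rounds. Their LFG algorithm trades regret against *debt*, the total length of its virtual queues. We determine how far this tradeoff can be improved by any policy. For a large debt budget $q$, the best long-run regret on a hardest instance is of order $K/q$, and we find $K$ up to absolute constants. If availabilities may be correlated, then $K=mN$, and a sharper analysis shows that LFG attains this value. If the arms are available independently, then $K=m(\log N)^{3/2}$. A learning algorithm attains this value on every such instance, whereas LFG can remain at order $mN$. For $m=1$, the two cases are joined by the formula $K=\alpha(\log(N/\alpha))^{3/2}$, where $\alpha$ is the independence number of a graph that records which arms compete directly. The lower bounds hold even for policies that know the mean rewards and all future availabilities. The exponent $3/2$ comes from a connection with up-right matching of random points in the plane.

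## I. Introduction

The *Combinatorial Sleeping Multi-Armed Bandit model with Fairness constraints (CSMAB-F)* was introduced in [1] to describe wireless scheduling, ad placement, and crowdsourcing. In each round, a player sees which of $N$ arms are available and plays at most $m$ of them. She wants a large reward, but must give arm $i$ at least a fraction $r_i$ of the rounds. The *Learning with Fairness Guarantee (LFG)* algorithm of [1] ranks the arms by a virtual queue length plus $\eta$ times a reward estimate. With weights at most one, its long-run regret per round is at most $N/(2\eta)$. Its mean total queue length is at most $(N/2+\eta m)/\epsilon$, where $\epsilon$ is the slack in the fairness constraints.

The second quantity is meaningful for every policy. The virtual queue of an arm equals its largest shortfall over all time windows ending at the present round, so it measures short-term unfairness. We call the mean total queue length the *debt*. Eliminating $\eta$ from the two bounds shows that a large debt $q$ buys a regret of at most about $mN/(2\epsilon q)$. The coefficient of $1/q$ here is at least $N^2/2$. This leaves open how the coefficient must grow with the size of the system, and whether LFG achieves the best growth.

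We answer both questions, with three contributions.

First, we construct instances on which every policy with debt $q$ has regret at least a constant times $K/q$, with $K$ as in Table I. In the most important of them, the arms are available independently and with equal probability.

**Table I: Three classes of instances and their optimal coefficients**

| Class | Availability | Range | $K$ |
|---|---|---|---|
| (a) | Independent across arms | $N\ge 3m$ | $m(\log N)^{3/2}$ |
| (b) | $m=1$; rivalry graph has independence number $\alpha$ | $N\ge3\alpha$ | $\alpha(\log (N/\alpha))^{3/2}$ |
| (c) | Arbitrary | $N\ge 3m$ | $mN$ |

Second, we give one learning algorithm that matches these bounds on every instance of classes (a) and (b). Thus independent availability, which is the setting simulated in [1], reduces the cost of short-term fairness from linear to polylogarithmic in $N$.

Finally, we determine the worst-case coefficient of LFG. It is of order $mN$, with no dependence on $\epsilon$. LFG is therefore optimal over class (c), but it loses a factor of order $N/(\log N)^{3/2}$ over class (a).

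Section II reviews earlier work, and Section III defines the problem. Section IV gives the algorithm, Section V states the results, and Section VI describes the hard instances. Section VII concludes, and the proofs are in the appendix.

## II. Related Work

Several papers refine the guarantees of [1]. The Thompson Sampling algorithm of [2] improves the constants in the learning term and keeps the term $N/(2\eta)$. The algorithm of [3] obtains zero cumulative violation after a finite time, using queues whose bound grows like $\sqrt t$. Constraints over sliding windows are studied in [4], which proves upper bounds on the window size and the regret. These papers do not determine the optimal tradeoff between regret and debt.

Tradeoffs between cost and backlog have a long history in network control [5]. For finite action sets, polylogarithmic backlog can suffice when the optimal Lagrange multiplier is unique [6]. For a single link operated at a corner of its cost curve, the backlog can instead be inversely proportional to the excess cost [7]. Our hard instances are corners in many directions at once, and our subject is the dependence on the number of directions. Our analysis of LFG borrows from [6] the idea that queue lengths are attracted to the optimal multipliers.

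Without rewards, LFG is the longest-connected-queue rule of [8]. For independent channels, Neely [9] bounds its delay independently of $N$ when the load and the smallest ON probability are fixed. In the opposite limit, where $N$ is fixed and the load tends to one, his bound is linear in $N$. Our regime resembles the latter.

At a technical level, the closest work concerns up-right matching. For $n$ random points in a square, the optimal number of unmatched points is of order $\sqrt n(\log n)^{3/4}$ [10]–[12]. Our Lemma 2 is a version of this known theorem. We prove it for completeness, following the ideas of Shor [10] and of Coffman and Shor [13]. Up-right matching has been applied to queues before, in dynamic bin packing [14], [15]. In particular, Shah and Tsitsiklis [14] place the optimal queue size between the orders $h\log h$ and $h(\log h)^{3/2}$, where $1/h$ is the spare capacity. There, the item sizes supply a linear order. Here no order is given, and we show that independent availability always creates one. To our knowledge, the coefficients in Table I and the separation from LFG are new.

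## III. System Model and Problem Formulation

The sets $A(t)\subseteq\{1,\dots,N\}$ of available arms are i.i.d. with law $P$, for $t=0,1,\dots$. After seeing $A(t)$, the player plays at most $m$ of its arms and observes their rewards. Let $d(t)\in\{0,1\}^N$ indicate the arms played. Rewards lie in $[0,1]$, are i.i.d. over time, and are independent of the availabilities. Arm $i$ has mean reward $\mu_i$ and a known weight $w_i\in(0,1]$. We write $v_i=w_i\mu_i$.

An *$A$-only policy* applies the same randomized function to $A(t)$ in every round. The vectors $\mathbb E\,d(t)$ of such policies form a polytope $\mathcal X$. As in [1], the known quota vector $r\in(0,1)^N$ is strictly feasible: some $x\in\mathcal X$ satisfies $x\ge r+\epsilon\mathbf 1$ with $\epsilon>0$. The optimal reward and the time-average regret of a policy $\pi$ are
$$R^*=\max\{v\cdot x:x\in\mathcal X,\ x\ge r\},\qquad R_\pi(T)=R^*-\frac1T\sum_{t<T}\mathbb E[v\cdot d(t)].$$

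For any policy, set $Q(0)=0$ and $Q_i(t+1)=[Q_i(t)+r_i-d_i(t)]^+$. Equivalently,
$$Q_i(t)=\max_{0\le s\le t}\ \sum_{u=s}^{t-1}(r_i-d_i(u)).\tag{1}$$
The *long-run regret* and the *debt* of $\pi$ are
$$\rho(\pi)=\limsup_{T\to\infty}R_\pi(T),\qquad q(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|_1 .$$
These are the quantities bounded by Theorems 2 and 1 of [1], respectively.

**Lemma 1.** *If $q(\pi)<\infty$, then $\mathbb E\|Q(T)\|_2^2=O(T)$, the fairness constraints $\liminf_T\frac1T\sum_{t<T}\mathbb E\,d_i(t)\ge r_i$ hold, and $\liminf_T R_\pi(T)\ge0$.*

*Proof.* A queue moves by at most one per round, so $Q_i(T)^2\le2\sum_{t\le T}Q_i(t)$. This gives the first claim. The second follows from (1) with $s=0$. Every limit point of $\frac1T\sum_{t<T}\mathbb E\,d(t)$ therefore lies in $\mathcal X$ and dominates $r$, which gives the third. ∎

We define the *tradeoff coefficient* of an instance as
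$$\kappa=\limsup_{q\to\infty}\ q\cdot\inf\{\rho(\pi):q(\pi)\le q\}.$$

Availabilities are *independent* if the events $\{i\in A(t)\}$ are independent, with probabilities $p_i\in(0,1)$. For $m=1$, the *rivalry graph* joins arms $i$ and $j$ when $P(\{i,j\})>0$. Its independence number is the largest size of a set of arms that contains no two rivals.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\Theta(\cdot)$ hides only absolute constants. The constants in $O(\cdot)$ may depend on the instance. So may the thresholds implied by "large" and "small."

## IV. The LLA Algorithm

LFG uses each queue both as a record of shortfall and as a price. To move an arm ahead of its competitors, it must therefore let that arm accumulate debt. A better policy can keep most queues nearly empty by passing service along chains of arms: an arm that is owed nothing gives some of its turns to the next arm. Appendix D constructs such a policy for a known instance.

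The right chains depend on $P$ and $v$. Our algorithm, *Learning with Look-Ahead (LLA)*, does not need to identify them. It applies the drift-plus-penalty principle [5] to a frame of many rounds and charges explicitly for the debt held during the frame.

**Algorithm 1: Learning with Look-Ahead (LLA)**

Fix $\eta\ge1$ and $n=\lceil\eta^4\rceil$. For each frame $b=0,1,\dots$:

1. Let $\hat P$ be the empirical law of the availability sets seen so far (arbitrary if $b=0$). Let $\hat v_i$ be $w_i$ times the sample mean of arm $i$, or $w_i$ if the arm has not been played.
2. Consider all rules that choose the next $n$ actions causally from the availability sets. Choose one that minimizes the expectation, under i.i.d. availabilities with law $\hat P$, of
$$\sum_{t=bn}^{bn+n-1}\Big(\frac{\|Q(t)\|_1}{\eta^2}-\hat v\cdot d(t)\Big)+\|Q(bn+n)\|_2^2 .$$
3. Follow this rule for $n$ rounds.

*Remark:* Step 2 is a finite dynamic program, but its size is exponential in $N$. We use LLA to show that the optimal tradeoff can be reached without knowing $P$, $\mu$, $\epsilon$, or the class of the instance. We make no claim of computational efficiency.

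## V. Main Results

### A. Lower Bounds for All Policies

**Theorem 1.** *For each class in Table I and all parameters in the stated range, the class contains an instance with the following property. For all large $q$, every policy with $q(\pi)\le q$ satisfies*
$$\rho(\pi)\ge \frac{cK}{q}.$$
*This holds even if the policy knows the instance and the entire availability sequence in advance.*

The instances are described in Section VI, and the proof is in Appendix A.

*Remark:* On these instances, every policy with finite debt has positive long-run regret. Hence no algorithm can keep the stability guarantee of [1] and remove the nonvanishing term from its regret bound.

### B. Matching Upper Bounds

**Theorem 2.** *On every instance of class (a) or (b), for all large $\eta$,*
$$\rho(\mathrm{LLA})\le \frac{C\sqrt K}{\eta},\qquad q(\mathrm{LLA})\le C\sqrt K\,\eta .$$

The proof is in Appendix B.

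*Remark:* In class (a), the availability probabilities, quotas, and mean rewards may all differ across arms. They affect how large $\eta$ must be, but not the constant $C$.

### C. The Tradeoff of LFG

Recall that LFG plays the $\min\{m,|A(t)|\}$ available arms with the largest indices $Q_i(t)+\eta w_i\bar\mu_i(t)$. Here $\bar\mu_i(t)=\min\{1,\hat\mu_i+\sqrt{3\log t/(2h_i)}\}$, where $h_i$ is the number of earlier plays of arm $i$ and $\hat\mu_i$ is their mean reward. An unplayed arm has $\bar\mu_i(t)=1$.

**Theorem 3.** *(i) On every instance and for every $\eta>0$,*
$$\rho(\mathrm{LFG})\le \frac m\eta,\qquad q(\mathrm{LFG})\le N\eta+\frac m\epsilon .$$
*(ii) On the class (a) instance of Theorem 1, for all large $\eta$,*
$$\rho(\mathrm{LFG})\ge \frac m{300\eta},\qquad q(\mathrm{LFG})\ge \frac{N\eta}7 .$$

The proof is in Appendix C. Choosing $\eta$ to meet a given debt budget in Theorems 2 and 3(i), we obtain the following.

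**Corollary 1.** *The supremum of $\kappa$ over each class in Table I is $\Theta(K)$.*

## VI. Examples

The three hard instances share one design. The arms are split into $a$ clusters, and arms of different clusters are never available together. All weights equal one. Each cluster is an ordered list consisting of

- $m$ *premium* arms with $v_i=1$, followed by
- $k$ *protected* arms with $v_i=0$, followed by
- one or more *filler* arms with $v_i=1/2$.

Let $g(t)$ be the action of the rule that plays the first $\min\{m,|A(t)|\}$ available arms. We set $r_i=\mathbb E\,g_i$ for protected arms and $r_i=\frac12\mathbb E\,g_i$ for all other arms. Thus each protected arm is promised exactly the share that it receives under a fixed priority list.

### A. Independent Wireless Channels

Take $a=1$ and $k=N-m-1$, so that $k\ge N/3$. Each arm is available independently with probability $p=m/(8N)$. This instance is in class (a).

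### B. One Ad Slot with Separate Audiences

Take $m=1$, $a=\alpha$, and $k=\lfloor N/\alpha\rfloor-2$, so that $k\ge N/(4\alpha)$. In each round one cluster is chosen uniformly, and its arms are available independently with probability $p=1/(8(k+2))$. The rivalry graph is a disjoint union of $\alpha$ cliques, so this instance is in class (b).

### C. Workers Who Arrive in Teams

Take $a=\lfloor N/(3m)\rfloor$ and $k=m$. In each round one cluster is chosen uniformly. Independent fair coins then decide the availability of its premium arms as a group, of its protected arms as a group, and of each of its fillers. This is our instance for class (c).

In all three examples, $0<r_i<1$. The quotas are also strictly feasible. Indeed, with positive probability a given protected arm is available together with all premium arms of its cluster. Playing it in place of a premium arm on a small fraction of these occasions, for each protected arm, makes every constraint strict.

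## VII. Conclusion

We determined the worst-case tradeoff between long-run regret and debt in CSMAB-F up to absolute constants. Its coefficient is $mN$ in general and $m(\log N)^{3/2}$ under independent availability. LFG attains the first value but not the second.

Our results concern large debt budgets on a fixed instance, and they do not address the transient cost of learning. Two questions remain open. What is the optimal tradeoff when the debt budget is only a moderate multiple of $N$? Can an index rule as simple as LFG attain the polylogarithmic coefficient?

## Appendix

### A. Proof of Theorem 1

The following lemma is proved in Appendix E. Part (i) is used here, and part (ii) is used in Appendix D.

**Lemma 2.** *Let $\xi(1),\xi(2),\dots$ be i.i.d. bounded centered vectors in $\mathbb R^k$ with covariance $\Sigma$, and let*
$$M(n)=\max_{n\ge t_1\ge\dots\ge t_k\ge0}\ \sum_{i=1}^k\sum_{s=1}^{t_i}\xi_i(s).$$
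*Let $V>0$ and $\Gamma=V(\log 3k)^{3/2}$.*

*(i) If $\Sigma\succeq (V/k)I$, then $\mathbb E\,M(n)\ge c\sqrt{n\Gamma}$ for all large $n$.*

*(ii) If $\Sigma\preceq\mathrm{diag}(u_1,\dots,u_k)$ and $\sum_iu_i\le V$, then $\sup_{n\ge0}(M(n)-Fn/2)$ has $L^2$ norm at most $C\Gamma/F$ for all small $F>0$.*

Fix an instance from Section VI and a policy with debt at most $q$ and long-run regret $\rho$.

*Step 1: Skipping premium arms causes regret.* Let $\delta(t)$ be the number of available premium arms that are not played. The rule $g$ plays all available premium arms, and $\|d(t)\|_1\le\|g(t)\|_1$. The vector $v-\frac12\mathbf 1$ equals $\frac12$, $-\frac12$, and $0$ on premium, protected, and filler arms. Hence
$$v\cdot(g(t)-d(t))\ge\tfrac12\delta(t)+\tfrac12\sum_{i\text{ protected}}(d_i(t)-g_i(t)).$$
Applied to $A$-only policies that meet the quotas, this inequality shows that $g$ is optimal. Applied to our policy, together with Lemma 1, it gives
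$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\delta(t)\le2\rho.\tag{2}$$

*Step 2: Debt is large unless premium arms are skipped.* Fix a cluster, label its protected arms $1,\dots,k$ in order, and let $\delta'(t)$ be its contribution to $\delta(t)$. The rule $g$ plays as many arms as possible from every initial segment of the cluster. Therefore
$$\sum_{i\le j}(d_i(t)-g_i(t))\le\delta'(t),\qquad 0\le j\le k.\tag{3}$$
Let $t\ge n\ge t_1\ge\dots\ge t_k\ge0$ and $\xi_i(s)=r_i-g_i(t-s)$. Each set $\{i:t_i\ge s\}$ is an initial segment of $\{1,\dots,k\}$, so (1) and (3) give
$$\sum_{i=1}^kQ_i(t)\ge\sum_{i=1}^k\sum_{s=1}^{t_i}(r_i-d_i(t-s))\ge\sum_{i=1}^k\sum_{s=1}^{t_i}\xi_i(s)-\sum_{s=1}^n\delta'(t-s).$$
This holds on every sample path, so we may maximize over the $t_i$. We then sum over clusters, take expectations, average over $t$, and use (2). The result is
$$q+2n\rho\ge a\,\mathbb E\,M(n).\tag{4}$$

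*Step 3: The covariance.* Consider Example A. Fix $z\in\mathbb R^k$ and let $\phi=\sum_{i=1}^kz_ig_i$. Let $D_j$ be the expected change in $\phi$ when protected arm $j$ is switched from unavailable to available. Projecting $\phi$ onto the independent availability indicators gives $\operatorname{Var}\phi\ge p(1-p)\sum_jD_j^2$.

We have $D_j=\sigma_jz_j-\sum_{i>j}\beta_{ji}z_i$. Here $\sigma_j$ is the probability that $j$ is played when available, and $\beta_{ji}$ is the probability that it then displaces $i$. Since $Np=m/8$, Markov's inequality gives $\sigma_j\ge7/8$ and $\sum_i\beta_{ji}\le1/8$. To be displaced, $i$ must be available together with exactly $m-1$ of its predecessors other than $j$. Thus
$$\sum_j\beta_{ji}\le Np\,\frac{(Np)^{m-1}}{(m-1)!}\le\frac{m\,e^{m-1}}{8^m}\le\frac18,$$
where we used $m!\ge m^me^{1-m}$. A nonnegative matrix whose row and column sums are at most $1/8$ has operator norm at most $1/8$. Hence $\|D\|_2\ge\frac34\|z\|_2$, and
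$$\Sigma\succeq\frac p3 I\succeq\frac{m}{72k}I.\tag{5}$$

In Example B, the same computation applies conditionally on the cluster being chosen, with $k+2$ in place of $N$. The law of total variance then gives $\Sigma\succeq I/(72\alpha k)$.

In Example C, the $m$ coordinates of $\xi$ are equal. Taking all $t_i$ equal, we apply Lemma 2 in dimension one to $m\xi_1$, whose variance is at least $3m^2/(16a)$. Note that $a\ge N/(6m)$.

In each case, Lemma 2(i) yields $a\,\mathbb E\,M(n)\ge c_1\sqrt{nK}$ for all large $n$, with $c_1>0$ absolute. Put $n=\lceil4q^2/(c_1^2K)\rceil$ in (4). For large $q$, we get $\rho\ge q/(2n)\ge cK/q$. No step required the policy to be ignorant of the instance or of future availabilities. ∎

### B. Proof of Theorem 2

We compare LLA with the policy of the next lemma, which is proved in Appendix D.

**Lemma 3.** *Fix an instance of class (a) or (b). There is a constant $\zeta_0>0$ such that, for all large $\eta$, some policy has the following properties. It is tailored to the instance and observes only the availability sets. If $Q'$ denotes its queues for the quotas $r+\zeta\mathbf 1$, where $\zeta=\zeta_0/\eta$, then for all $t$,*
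$$\big(\mathbb E\|Q'(t)\|_1^2\big)^{1/2}\le C\sqrt K\eta,\qquad \sum_{s<t}\big(R^*-\mathbb E[v\cdot d(s)]\big)\le\frac{2\sqrt K\,t}{\eta}+O(\eta).$$

Write $H$ for the bound $C\sqrt K\eta$ in the lemma. Condition on the history before frame $b$, let $z=Q(bn)$, and define
$$\Psi_b=\sum_{t=bn}^{bn+n-1}\Big(\frac{\|Q(t)\|_1}{\eta^2}+R^*-v\cdot d(t)\Big)+\|Q(bn+n)\|_2^2-\|z\|_2^2 .$$

Suppose first that the policy of Lemma 3 is started afresh in this frame. By (1),
$$Q_i(bn+t)\le[z_i-\zeta t]^++Q_i'(t).$$
The expectation of $\Psi_b$ is then at most $n(H/\eta^2+2\sqrt K/\eta)+O(\eta^2)+\sum_i\psi(z_i)$, where
$$\psi(x)=\eta^{-2}\sum_{t<n}[x-\zeta t]^++([x-\zeta n]^+)^2+2H[x-\zeta n]^+-x^2 .$$
For large $\eta$, we have $\psi(x)\le2-x$ for all $x\ge0$:

- If $x\le\zeta n$, then $\psi(x)\le\eta^{-2}(x+x^2/(2\zeta))-x^2\le x-x^2/2\le2-x$.
- If $x>\zeta n$, then $\psi(x)\le x(n/\eta^2+2H-\zeta n)\le-x$, because $\zeta n\ge\zeta_0\eta^3$.

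So this policy makes the expectation of $\Psi_b$ at most $nJ-\|z\|_1$, with $J=C\sqrt K/\eta$.

Next we account for estimation. On every path, $|\Psi_b|\le B(1+\|z\|_1)$, where $B$ depends only on $\eta$ and $N$. For any rule, replacing $(P,v)$ by $(\hat P,\hat v)$, with $R^*$ held fixed, changes the expectation of $\Psi_b$ by at most
$$E_b=nB\|\hat P-P\|_1(1+\|z\|_1)+n\|\hat v-v\|_1 .$$
LLA minimizes the estimated expectation, and randomization cannot lower that minimum. Under LLA, the conditional expectation of $\Psi_b$ is therefore at most $nJ-\|z\|_1+2E_b$.

Now fix $\eta$ and let $b\to\infty$. We have $\|z\|_1\le Nbn$, while the probability that $2nB\|\hat P-P\|_1>1$ decays exponentially in $b$. Hence
$$\mathbb E\,\Psi_b\le nJ+2n\,\mathbb E\|\hat v-v\|_1+o(1).\tag{6}$$
The right side is bounded, so summing (6) gives $\mathbb E\|Q(bn)\|_2^2=O(b)$. Arm $i$ is played at least $r_ibn-Q_i(bn)$ times before frame $b$, and thus infinitely often almost surely. By the strong law and bounded convergence, $\mathbb E\|\hat v-v\|_1\to0$. Summing (6) again, we obtain
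$$\limsup_{T\to\infty}\Big(\frac1{\eta^2T}\sum_{t<T}\mathbb E\|Q(t)\|_1+R_{\mathrm{LLA}}(T)\Big)\le J .$$
This holds first along multiples of $n$, and then for all $T$ by rounding up. It follows that $\rho\le J$ and that the debt is finite. Lemma 1 then gives $q\le\eta^2J$. ∎

### C. Proof of Theorem 3

Let $e(t)=\sum_i|w_i\bar\mu_i(t)-v_i|$. Theorem 1 of [1] states that LFG has finite debt. By Lemma 1, with probability tending to one, arm $i$ is played at least $r_it/2$ times before round $t$. So the bounded variable $e(t)$ tends to zero in probability, and hence in $L^2$.

Below, $\mathbb E_t$ conditions on the history before $A(t)$ is revealed, and we omit the argument $t$. For every feasible action $d'$, LFG satisfies
$$(Q+\eta v)\cdot d\ge(Q+\eta v)\cdot d'-\eta e.\tag{7}$$
We also use $\|r-d\|_2^2\le\|r\|_1+\|d\|_1\le2m$.

*Part (i).* Comparing with an optimal $A$-only policy in (7) gives
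$$\tfrac12\mathbb E_t\|Q(t+1)\|_2^2-\tfrac12\|Q\|_2^2+\eta(R^*-v\cdot\mathbb E_td)\le m+\eta e .$$
Averaging over $t$ yields $\rho\le m/\eta$.

For the debt, let $y_i=[Q_i+\eta v_i-\eta]^+$. Since $v_i\le1$, we have $y_i(t+1)\le[y_i+r_i-d_i]^+$. The arms with the largest indices also have the largest values of $[Q_i+\eta w_i\bar\mu_i-\eta]^+$. Hence LFG maximizes $y\cdot d$ up to an error $\eta e$. Comparing with an $A$-only policy of slack $\epsilon$ gives
$$\tfrac12\mathbb E_t\|y(t+1)\|_2^2-\tfrac12\|y\|_2^2\le m-\epsilon\|y\|_1+\eta e .$$
Averaging and using $Q_i\le\eta+y_i$ yields $q\le N\eta+m/\epsilon$.

*Part (ii).* We work with Example A. The constants in $O(\cdot)$ below do not depend on $\eta$. For $\lambda\ge0$, let
$$D(\lambda)=\mathbb E\max_{d'}(v+\lambda)\cdot d'-\lambda\cdot r,$$
where $d'$ ranges over feasible actions. By linear programming duality, $\min D=R^*$. Let $\Lambda$ be the set of minimizers. Since $D$ is a maximum of finitely many affine functions, Hoffman's bound [16] gives a $\gamma>0$ such that $D(\lambda)-R^*\ge\gamma\operatorname{dist}(\lambda,\Lambda)$ for all $\lambda\ge0$.

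For $\lambda\in\Lambda$, we have $R^*=D(\lambda)\ge R^*+\lambda\cdot(\mathbb E g-r)$. So $\lambda$ vanishes on premium and filler arms, and $g$ maximizes $(v+\lambda)\cdot d'$ for every availability set. Consider the sets made of one non-premium arm and $m$ of its predecessors. They show that, on the protected arms,
$$1\ge\lambda_1\ge\dots\ge\lambda_k\ge\tfrac12 .\tag{8}$$

Let $Q^*$ be the point of $\eta\Lambda$ nearest to $Q$. Put $Y=\|Q-Q^*\|_2$ and $Y_+=Y(t+1)$. By (7),
$$\mathbb E_t[(Q-Q^*)\cdot(r-d)]\le\eta D(Q^*/\eta)-\eta D(Q/\eta)+\eta e\le-\gamma Y+\eta e .$$
Thus $\mathbb E_tY_+^2-Y^2\le-2\gamma Y+2\eta e+2m$. Also $|Y_+-Y|\le\sqrt{2m}$. The identity
$$Y_+^3-Y^3=\tfrac32Y(Y_+^2-Y^2)+(Y_+-Y)^2(Y_++Y/2)$$
now gives $\mathbb E_tY_+^3-Y^3\le-\gamma Y^2+O(1+\eta^2e^2)$. Therefore
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,Y(t)^2=O(1).\tag{9}$$
By (8) and (9), $q\ge k\eta/2-O(1)\ge N\eta/7$ for large $\eta$.

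It remains to bound the regret. From here on, all vectors are restricted to the protected arms. By (8) and (9), $\mathbb E\|Q(T)\|_2^2$ is bounded along some sequence of horizons. Write $\langle\cdot\rangle$ for limits of time-averaged expectations along a subsequence on which all the limits used below exist.

Let $\ell=Q(t+1)-(Q+r-d)\in[0,1]^k$. Then $\|Q(t+1)\|_2^2=\|Q+r-d\|_2^2-\|\ell\|_2^2$. Since $\mathbb E_tg=r$, telescoping gives
$$\langle\|r-d\|_2^2\rangle=2\langle Q\cdot(d-g)\rangle+\langle\|\ell\|_2^2\rangle.\tag{10}$$
The integers $\delta-\sum_{i\le j}(d_i-g_i)$, for $0\le j\le k$, are nonnegative by (3). Each has average at most $2\rho$, by (2) and Lemma 1. If they all vanish, then $d=g$. Hence $\langle\mathbb 1\{d\ne g\}\rangle\le2N\rho$. We can now bound the three terms of (10):

- By (5), $\langle\|r-d\|_2^2\rangle\ge\operatorname{tr}\Sigma-O(\rho)\ge m/72-O(\rho)$.
- Summation by parts with (3) and (8) gives $Q^*\cdot(d-g)\le\eta\delta$. By (2), (9), and the Cauchy–Schwarz inequality, $\langle Q\cdot(d-g)\rangle\le2\eta\rho+O(\sqrt\rho)$.
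- By (2) and (3), $\langle\|\ell\|_2^2\rangle\le\langle\|\ell\|_1\rangle=\sum_i\langle d_i-g_i\rangle\le2\rho$.

Since $0\le\rho\le m/\eta$, we conclude that $4\eta\rho\ge m/72-O(\eta^{-1/2})$. ∎

### D. Proof of Lemma 3

In class (a), set $\alpha=1$.

*Step 1: An optimal policy with small variance.* We claim that some optimal $A$-only policy draws a random order of the arms, independently of $A(t)$, and plays the first $\min\{m,|A(t)|\}$ available arms. Moreover, it can be chosen so that its action $g$ satisfies
$$\operatorname{Cov}(g)\preceq\operatorname{diag}(u),\qquad\sum_iu_i\le4m.\tag{11}$$

Let $\beta>0$ and let $U$ be uniform on $[0,1]^N$. Minimize
$$\Phi(\lambda)=\mathbb E\max_{d'}(v+\lambda+\beta U)\cdot d'-\lambda\cdot r$$
over $\lambda\ge0$. A minimizer exists because $\Phi(\lambda)\ge\epsilon\|\lambda\|_1$. The scores $v_i+\lambda_i+\beta U_i$ are almost surely positive and distinct. So the maximizing action $g$ is unique and follows the order of the scores, and $\nabla\Phi=x-r$ with $x=\mathbb Eg$. At the minimizer, $x\ge r$ and $\lambda\cdot(x-r)=0$. Hence $R^*\le\Phi(\lambda)\le v\cdot x+\beta m$.

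If $m=1$, then $\operatorname{Var}(z\cdot g)\le\sum_ix_iz_i^2$, so (11) holds with $u=x$.

In class (a), we use the Efron–Stein inequality [17]. For a function $f$ of independent inputs, it states that $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$ whenever $f_j$ does not depend on input $j$. Let input $j$ be the availability and score of arm $j$. Take $f=z\cdot g$, and let $f_j$ be its value with arm $j$ made unavailable. Then $f-f_j=g_j(z_j-z_{j^*})$, where $j^*$ is the $(m+1)$st available arm and $z_{j^*}=0$ if there is none. This gives (11) with $u_j=2x_j+2m\Pr(j^*=j)$.

Now let $\beta\to0$ along a sequence on which the law of the order converges. Since $x$, $u$, and $\operatorname{Cov}(g)$ are continuous in that law, the claim follows. From now on, $g(t)$ denotes the i.i.d. actions of the limiting policy, and $x=\mathbb Eg$.

*Step 2: Chains and routes.* Call arm $i$ *tight* if $x_i=r_i$ and *slack* otherwise. Draw an arc $i\to j$ if, with positive probability, $g$ plays $i$ while $j$ is available and unplayed.

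Every tight arm $j$ can be reached from a slack arm. To see this, let $S$ consist of $j$ and all arms with a directed path to $j$. No arc enters $S$. So whenever an available arm of $S$ is unplayed, all $m$ played arms are in $S$. Thus $g$ plays as many arms of $S$ as possible, and strict feasibility gives $\sum_{i\in S}x_i>\sum_{i\in S}r_i$. Hence $S$ contains a slack arm.

Next, any $\alpha+1$ tight arms include two that are joined by an arc. In class (b), this holds because any two rivals are joined. In class (a), let $i$ and $j$ be tight. Since $x_j=r_j<p_j$, some order of positive probability puts $j$ beyond position $m$. In that order, take the later of $i$ and $j$, together with $m$ earlier arms that include the other. This availability set has positive probability and produces an arc.

The Gallai–Milgram theorem [18] states that the vertices of a digraph with independence number at most $\alpha$ can be partitioned into at most $\alpha$ directed paths. Apply it to the tight arms, and cut the paths into pieces of at most $\lceil N/\alpha\rceil$ arms. This gives at most $2\alpha$ disjoint paths, which we call *chains*. For each chain, fix a *route*, which is a directed path from a slack arm to the first arm of the chain. Routes may overlap each other and the chains.

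*Step 3: The policy.* Put
$$F=\frac{\sqrt K}{\alpha\eta},\qquad\zeta=\frac F{4N}.$$
For a chain labeled $1\to\dots\to k$, keep accounts $Z_j$, initially zero. With $y_0(t)=F$, set for $j=1,\dots,k$
$$\begin{aligned}Z_j(t+1)&=[Z_j(t)+r_j+2\zeta-g_j(t)-y_{j-1}(t)]^+,\\ y_j(t)&=[g_j(t)+y_{j-1}(t)-Z_j(t)-r_j-2\zeta]^+ .\end{aligned}\tag{12}$$
Thus $y_j(t)$ is the service that arm $j$ does not need.

Each arc of each chain and of each route has its own counter, initially zero. In round $t$, the policy draws $g(t)$ and picks one counter uniformly at random. Let its arc be $i\to j$. Suppose that $g(t)$ plays $i$, that $j$ is available and unplayed, and that the counter is at least one. Then the policy plays $j$ in place of $i$ and subtracts one from the counter. Otherwise, or if there are no counters, it plays $g(t)$. Finally, it adds a *request* of $F$ to each route counter, and a request of $y_j(t)$ to the counter of each chain arc $j\to j+1$.

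*Step 4: Bounding the accounts.* We use the backward decomposition familiar from queues in series [19]. For one chain, let $W_j=Z_1+\dots+Z_j$. By (12) and $2N\zeta=F/2$,
$$W_j(s+1)-W_j(s)\le\sum_{i\le j}(r_i-g_i(s))-\frac F2+y_j(s).$$
Let $\tau_{k+1}=t$, and let $\tau_j$ be the last time, no later than $\tau_{j+1}$, at which $Z_j=0$. Then $W_j(\tau_j)=W_{j-1}(\tau_j)$, and $y_j(s)=0$ for $\tau_j\le s<\tau_{j+1}$. Summing over these intervals gives
$$W_k(t)\le\sum_{i=1}^k\sum_{s=\tau_i}^{t-1}(r_i-g_i(s))-\frac F2(t-\tau_1).$$
The lengths $t-\tau_i$ are nonincreasing in $i$, and the summands are centered because the arms are tight. So Lemma 2(ii) applies in reversed time, with $V$ equal to the sum of the $u_i$ over the chain. Summing over chains and using (11), we obtain, uniformly in $t$,
$$\Big\|\sum_{j\text{ tight}}Z_j(t)\Big\|_{L^2}\le\frac{Cm(\log(3\lceil N/\alpha\rceil))^{3/2}}F\le C\sqrt K\eta.\tag{13}$$

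*Step 5: Bounding the counters.* For $s\le t$, we have
$$\sum_{h=s}^{t-1}y_j(h)\le F(t-s)+\sum_{i\le j}\ \max_{s\le\tau\le t}\ \sum_{h=s}^{\tau-1}(g_i(h)-r_i).\tag{14}$$
Indeed, if the left side is positive, let $\tau\le t$ be the last time with $y_j(\tau-1)>0$. Then $Z_j(\tau)=0$, so (12) bounds the left side by $\sum_{h=s}^{\tau-1}(g_j(h)-r_j+y_{j-1}(h))$. Induction on $j$ gives (14).

Fix a counter $\chi$. Let $I(h)$ indicate that it is picked in round $h$ and that $A(h)$ and $g(h)$ permit its swap. These indicators are i.i.d., with a mean $\nu>0$ that does not depend on $\eta$. If $s\le t$ is the last time with $\chi(s)<1$, then
$$\chi(t)\le2+(\text{requests in rounds }s,\dots,t-1)-\sum_{h=s}^{t-1}I(h).$$
For $F\le\nu/2$ and $z\ge0$, we combine (14), Hoeffding's maximal inequality, and a union bound over $l=t-s$ to get
$$\Pr(\chi(t)>2+z)\le\sum_{l\ge1}(N+1)\exp\Big(-\frac{2(z+\nu l/2)^2}{(N+1)^2\,l}\Big).$$
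The sum $\bar\chi(t)$ of all counters therefore satisfies $\Pr(\bar\chi(t)>z)=O(e^{-\gamma z})$, for some $\gamma>0$ independent of $t$ and $\eta$. Define
$$\Delta(t)=\bar\chi(t)+\max_{s\le t}\big(\bar\chi(s)-\zeta(t-s)\big).$$
By another union bound, the maximum exceeds $z$ with probability $O(e^{-\gamma z}/\zeta)$. Hence $\|\Delta(t)\|_{L^2}=O(\log\eta)$.

*Step 6: Debt and regret.* During rounds $s,\dots,t-1$, the number of swaps made for a counter $\chi$ equals its requests plus $\chi(s)-\chi(t)$. Requests cancel at the interior arms of a route. So for an arm $j$ on a chain,
$$\sum_{h=s}^{t-1}d_j(h)\ge\sum_{h=s}^{t-1}\big(g_j(h)+y_{j-1}(h)-y_j(h)\big)-\bar\chi(s)-\bar\chi(t).$$
By (12), the sum on the right equals $(r_j+2\zeta)(t-s)+Z_j(s)-Z_j(t)$. Formula (1) for the quota $r_j+\zeta$ now gives $Q'_j(t)\le Z_j(t)+\Delta(t)$.

If $j$ is slack and starts $a_j$ routes, the same reasoning gives
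$$\sum_{h=s}^{t-1}d_j(h)\ge\sum_{h=s}^{t-1}(g_j(h)-a_jF)-\bar\chi(s)-\bar\chi(t).\tag{15}$$
Hence
$$Q_j'(t)\le\Delta(t)+\max_{s\le t}\sum_{h=s}^{t-1}\big(r_j+2\zeta+a_jF-g_j(h)\big).$$
For large $\eta$, these summands are bounded and have mean at most $-(x_j-r_j)/2$. The maximum thus has $L^2$ norm $O(1)$. Together with (13), this proves the first bound of Lemma 3.

The cumulative regret equals $\sum_jv_j\big(x_jt-\mathbb E\sum_{h<t}d_j(h)\big)$. A tight arm contributes at most $\mathbb EQ'_j(t)=O(\eta)$. By (15), a slack arm contributes at most $a_jFt+O(1)$. Since $\sum_ja_j\le2\alpha$, the second bound follows. ∎

### E. Bounding $M(n)$

We prove Lemma 2. For independent standard Brownian motions $B_i$, let
$$G_k=k^{-1/2}\max_{1\ge t_1\ge\dots\ge t_k\ge0}\ \sum_{i=1}^kB_i(t_i).$$
The main task is to show that
$$c(\log3k)^{3/4}\le\mathbb EG_k\le C(\log3k)^{3/4}.\tag{16}$$
Taking all $t_i$ equal gives $\mathbb EG_k\ge c$, and maximizing each term separately gives $\mathbb EG_k\le\sqrt k$. We may therefore assume that $k$ exceeds an absolute constant.

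Let $W$ be white noise on the plane. Then $G_k$ has the law of the maximum of $W(S)$ over the *staircases* $S=\bigcup_i[\frac{i-1}k,\frac ik]\times[0,t_i]$. The variance of $W(S)-W(S')$ is the area of the symmetric difference of $S$ and $S'$.

*Lower bound in (16).* Let $L=\lfloor\log_4k\rfloor$ and $\theta=1/(4\sqrt L)$. At each level $l=0,\dots,L-1$, divide $[0,1]$ into $4^l$ equal intervals. For such an interval $I$, let $T_I$ be the tent function supported on $I$ with slopes $\pm\theta$. Its area is $a_I=\theta|I|^2/4$, and $\sum_{I'\subsetneq I}a_{I'}\le a_I/3$.

Given signs $\omega=(\omega_I)$, start from $f_0(x)=1-x$. Call a level-$l$ interval *live* if the slope of $f_l$ on it lies in $[-\frac32,-\frac12]$. Obtain $f_{l+1}$ from $f_l$ by adding $\omega_IT_I$ for every live level-$l$ interval. Subintervals of an interval that is not live are not live. The final curve $f_\omega=f_L$ decreases from $1$ to $0$.

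The slope increments at different levels are orthogonal, so $\|f_l'+1\|_2^2\le L\theta^2=1/16$. By Chebyshev's inequality, at least three quarters of the intervals at each level are live, for every $\omega$.

Let $X_\omega$ be the white noise of the region between the horizontal axis and $f_\omega$. Write $\omega|I$ for the signs of the strict ancestors of $I$. These signs determine whether $I$ is live. With independent standard normal variables $\gamma_{I,s}$, one for each interval and each possible string of ancestor signs, define
$$Y_\omega=\frac12\sum_{I\text{ live}}\sqrt{a_I}\,\omega_I\,\gamma_{I,\omega|I}.$$
Given $\omega$ and $\omega'$, consider the maximal intervals at which their signs differ, and let $\mathcal J$ be the set of live ones. For $I\in\mathcal J$, we have $\int_I|f_\omega-f_{\omega'}|\ge2a_I-2a_I/3$. In $Y_\omega-Y_{\omega'}$, all terms cancel except those of intervals contained in members of $\mathcal J$. The terms inside one $I\in\mathcal J$ have total variance at most $a_I/3$ in each of the two sums. Therefore
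$$\mathbb E(Y_\omega-Y_{\omega'})^2\le\frac43\sum_{I\in\mathcal J}a_I\le\mathbb E(X_\omega-X_{\omega'})^2 .$$
The Sudakov–Fernique inequality [20] states that this comparison of increments of centered Gaussian processes implies $\mathbb E\max X_\omega\ge\mathbb E\max Y_\omega$. Choosing $\omega_I=\operatorname{sign}\gamma_{I,\omega|I}$ level by level gives
$$\mathbb E\max_\omega Y_\omega\ge cL\sqrt\theta\ge cL^{3/4}.$$
Finally, replace each $f_\omega$ by the staircase with $t_i=f_\omega(i/k)$. This removes area at most $1/k$. There are at most $2^k$ sign vectors, so the expected maximum decreases by at most $\sqrt{2\log2}$.

*Upper bound in (16).* Round each $t_i$ down to a multiple of $k^{-2}$. By the Brownian modulus of continuity, this changes $\mathbb EG_k$ by at most $C\sqrt{(\log k)/k}$. At most $(k^2+1)^k$ staircases remain.

Use the area-preserving coordinates $s=(x-y+1)/2$ and $z=x+y$. Up to a null set, a staircase becomes $\{|2s-1|\le z\le f(s)\}$, where $f$ is $2$-Lipschitz on $[0,1]$ and $f(0)=f(1)=1$. Define
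$$X(f)=W(\{1<z\le f(s)\})-W(\{f(s)<z\le1\}).$$
Then $\operatorname{Var}(X(f)-X(h))=\|f-h\|_1$. The noise of a staircase differs from $X(f)$ by one centered variable that does not depend on $f$. So it suffices to bound $\mathbb E\max_fX(f)$.

Let $L=\lceil2\log_2k\rceil$ and $\theta=L^{-1/2}$. Let $f_l$ interpolate $f$ linearly at the multiples of $2^{-l}$, and put $b_l=\theta+\|f_l'-f_{l-1}'\|_2$. These derivative increments are orthogonal and $\|f'\|_2\le2$. Hence
$$\sum_{l=1}^Lb_l\le L\theta+2\sqrt L=3\sqrt L.\tag{17}$$
Obtain $\tilde f_l$ by rounding the node values of $f_l$ to the nearest points of $1+\theta2^{-l}\mathbb Z$. Then $\tilde f_0\equiv1$. At the $2^l-1$ interior nodes, $\tilde f_l-\tilde f_{l-1}$ takes values $\theta2^{-l}n_{l,j}$ with integers $n_{l,j}$. The absolute values of $f_l-f_{l-1}$ at these nodes sum to $\frac12\|f_l'-f_{l-1}'\|_1$, and rounding contributes at most $3/2$ to each $|n_{l,j}|$. Thus
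$$\sum_j|n_{l,j}|\le\frac32\cdot\frac{2^lb_l}\theta,\qquad\|\tilde f_l-\tilde f_{l-1}\|_1\le\frac32\,2^{-l}b_l .$$

The integers of levels $1,\dots,l$ determine both $\tilde f_l$ and $\tilde f_{l-1}$. Give this string of integers the cost
$$H_l=\sum_{h\le l}\sum_j(1+|n_{h,j}|)\le\frac5{2\theta}\sum_{h\le l}2^hb_h.$$
Since $\sum_{n\in\mathbb Z}e^{-1-|n|}<1$, the weights $e^{-H_l}$ of all strings sum to at most one. For $\lambda>0$, the Gaussian moment generating function and Jensen's inequality then give
$$\mathbb E\max_f\Big(X(\tilde f_l)-X(\tilde f_{l-1})-\frac\lambda2\|\tilde f_l-\tilde f_{l-1}\|_1-\frac{H_l}\lambda\Big)\le0 .$$
Take $\lambda=2^l/\sqrt\theta$ and sum over $l$. For every $f$, the subtracted terms total at most $6\theta^{-1/2}\sum_lb_l$. By (17), $\mathbb E\max_fX(\tilde f_L)\le18L^{3/4}$.

The remainders $X(f)-X(\tilde f_L)$ have variance at most $2^{1-L}\le2/k^2$, and there are at most $(k^2+1)^k$ of them. Their expected maximum is at most $C$. This proves (16).

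*From (16) to Lemma 2.* By Donsker's theorem, $M(n)/\sqrt n$ converges in law to the same maximum for a Brownian motion with covariance $\Sigma$. All moments converge, by Hoeffding's maximal inequality. The maximum is a nonnegative convex function of the path. By Jensen's inequality, its moments can only grow when an independent Brownian motion is added, that is, when $\Sigma$ increases.

In case (i), the limiting mean is therefore at least $\sqrt V\,\mathbb EG_k$, as required.

In case (ii), round each $u_i$ up to a positive multiple of $V/k$, and split coordinate $i$ into consecutive independent coordinates of variance $V/k$. This produces $k'\le2k$ coordinates and enlarges the family of staircases. So the limiting moments are at most those of $\sqrt{2V}G_{k'}$. The variable $G_{k'}$ is a supremum of centered Gaussians of variance at most one, so $\Pr(G_{k'}>\mathbb EG_{k'}+z)\le e^{-z^2/2}$ [17]. With (16), this gives $\mathbb EM(n)^6\le C(n\Gamma)^3$ for all large $n$.

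Let $F$ be small and $n_j=2^j\lceil\Gamma/F^2\rceil$. The function $M$ is nondecreasing, and $([M-b]^+)^2\le M^6/b^4$ for $b>0$. Hence
$$\mathbb E\Big(\sup_{n\ge0}\big(M(n)-Fn/2\big)\Big)^2\le\mathbb EM(n_0)^2+\sum_{j\ge1}\frac{\mathbb EM(n_j)^6}{(Fn_j/4)^4}\le\frac{C\Gamma^2}{F^2}.$$
This proves Lemma 2. ∎
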